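# How Many Conflicting Nodes Does a Monotonic Proximity Graph Need for Unseen Queries?

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotonic proximity graph guarantees that greedy search finds any query that is itself a data point. Other queries can get trapped at local minima. Zhu and Zhang showed that in the Monotonic Relative Neighborhood Graph (MRNG) every trap can be escaped through a *conflicting node*, but storing all conflicting nodes takes quadratic space. We ask how many must be kept when the query and the data come from the same arbitrary distribution on $\mathbb R^d$. For $d\ge3$ and small failure probability $\varepsilon$, the answer is $2^{\Theta(d)}/\varepsilon$ per node. From the dataset alone, we build a graph of this degree on which, with probability at least $1-\varepsilon$, greedy search reaches the exact nearest neighbor from every starting node. The degree does not depend on the size, density or spread of the data. Conversely, every construction needs average degree $\Omega(2^d/\varepsilon)$ for some distribution, even if it knows that distribution. We also show that keeping the nearest conflicting nodes can fail with constant probability, even when linearly many are kept.

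## 1 Introduction

In $k$ nearest neighbor search, we preprocess a set $S$ of $n$ points in $\mathbb R^d$ in order to report the $k$ points closest to a query $q$. Graph-based methods store a directed graph on $S$ and walk along it toward $q$. The simplest walk, *closer-and-go*, moves to any out-neighbor that is closer to $q$ and stops when there is none.

On a *monotonic* graph, such as the MRNG [10], this walk succeeds whenever $q\in S$. The queries of interest, however, lie outside $S$. For these, Zhu and Zhang [24] introduced conflicting nodes, the points that an MRNG edge prevents from becoming neighbors. They showed that a stalled search can always recover the nearest neighbor among them, and they left efficient implementation open. The obstacle is that every non-neighbor of a node conflicts with one of its edges.

For worst-case queries, quadratically many edges can be necessary already in $\mathbb R^3$. But the experiments in [24] draw the queries from the same distribution as the data. This suggests the following question.

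> If all we know is that the query is distributed like the data, how many conflicting nodes must be kept, and which ones, for the graph to have no false local minimum with probability $1-\varepsilon$?

We prove the following results.

- **An upper bound for every distribution.** It suffices to keep $2^{O(d)}/\varepsilon$ conflicting nodes per node. With $k$ times as many, best-first search with a pool of size $k$ returns the exact $k$ nearest neighbors (Theorem 8).
- **A lower bound for every construction.** For $d\ge3$, our guarantee requires average degree $\Omega(2^dk/\varepsilon)$. So its dependence on $k$ and $\varepsilon$ is optimal, and exponential dependence on $d$ is necessary (Theorem 10).
- **Failure of the usual rules.** Distance-sorted conflict lists, nearest neighbor graphs, $\alpha$-pruning and angle pruning can all leave a false local minimum with constant probability, even in the plane (Theorem 3).
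- **Fast certified search.** A layered version has expected size $2^{O(d)}n/\varepsilon$ and expected query time $2^{O(d)}\log n$. It aborts with probability at most $\varepsilon$ and never returns a wrong answer (Theorem 9).

Section 2 reviews earlier work. Section 3 sets up the model and examines the usual rules. Section 4 gives the construction, and Section 5 gives the lower bound. The longer proofs are in the appendix.

**Notations.** We write $\delta(x,y)=|x-y|$ for Euclidean distance and $\hat x=x/|x|$. "Closer" always means strictly closer. The set $lune(v,w)$ consists of the points at distance less than $\delta(v,w)$ from both $v$ and $w$. The MRNG has the edge $\overrightarrow{vw}$ if and only if no out-neighbor of $v$ lies in $lune(v,w)$. The conflicting nodes of an edge $\overrightarrow{vu}$ form the list $C(\overrightarrow{vu})=\{w\in S:u\in lune(v,w)\}$. Degree means out-degree. We use the standard *volume bound*: a set of unit vectors in $\mathbb R^d$ with pairwise distances at least $s$ has at most $(1+2/s)^d$ elements.

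## 2 Related Work

Much of the theory of proximity graphs concerns queries in the dataset [7, 10, 24]. This includes almost navigable graphs [3, 21], where degree $\Theta(1/\varepsilon)$ also appears. There $\varepsilon$ is the fraction of data points toward which each node may fail to make progress. For arbitrary queries, sparse graphs give approximate answers [2, 12, 13]. Exact answers are known when the query lies within a prescribed distance of the data [17], and for an adaptive beam search that may visit the whole graph [1]. The Delaunay graph makes greedy search exact for all queries, but it can have quadratic size in $\mathbb R^3$ (see [9]). Edges from local minima to true nearest neighbors have also been learned heuristically from search logs [23].

For random data, Laarhoven [14] and Prokhorenkova and Shekhovtsov [18] study the uniform distribution on the sphere. The closest work to ours is by Lu [15], who also asks for exact greedy search from every start. For $\sqrt{\log n}\ll d\ll\log n$, Lu finds the degree threshold $2^{d/2+o(d)}$ for uniform data. Lu extends it to densities with bounded local variation, where the nearest neighbor graph remains optimal. Those results allow a separate query distribution and identify the base of the exponential, which ours do not. We remove all conditions on the density and on the relation between $n$ and $d$, and we determine the dependence on $\varepsilon$. In this generality the nearest neighbor graph needs degree $\Omega(n)$.

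Our query model is due to Clarkson [4]. His structure $M(S,Q)$ finds exact neighbors with a tunable failure probability in metric spaces with a packing bound. It needs an additional sample of queries, and its space and time bounds grow with the logarithm of the spread, the ratio of the largest to the smallest distance. Theorem 9 removes both requirements in Euclidean space. Spread-free bounds are classical for tree-based all-nearest-neighbor algorithms [20], but those algorithms maintain many candidates and do not yield a graph without false local minima.

We use the cone graph of Yao [22], which Arya and Mount [2] applied to approximate search. Lemma 7 adapts the cone counting argument of Stone [19], and the random layers of Section 4.3 follow [5, 16].

## 3 Monotonicity for Unseen Queries

### 3.1 The model

**Definition 1.** A random pair $(S,q)$ with $q\notin S$ is *exchangeable* if, given the finite set $X=S\cup\{q\}$, the query $q$ is uniform in $X$.

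This holds when the data and the query are independent samples from any distribution without atoms. It also holds when a random point is held out from any fixed dataset. Graphs are built from $S$ without seeing $q$.

**Definition 2.** For $v\in S$, let $A(v)$ be the set of nodes closer to $q$ than $v$. A graph on $S$ is *$k$-monotonic for $q$* if every node $v$ has at least $\min\{k,|A(v)|\}$ out-neighbors in $A(v)$. For $k=1$ we say *monotonic for $q$*.

A graph is monotonic for $q$ exactly when closer-and-go ends at a nearest neighbor of $q$ from every start. Adding edges preserves the property.

For general $k$, consider best-first search with a pool of $k$ distinct nodes. It repeatedly replaces the farthest pool node $v$ by a closer node outside the pool that is an out-neighbor of the pool. When it stops, $v$ has fewer than $k$ out-neighbors in $A(v)$, all of them in the pool. On a $k$-monotonic graph these make up all of $A(v)$, so the pool consists of $k$ nearest neighbors.

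### 3.2 The usual ways of adding edges fail

Standard rules discard a candidate that lies just behind other points. The next theorem shows that such a candidate can be the only way out for a constant fraction of queries.

**Theorem 3.** *Let $0<\tau\le1/5$ and let $n$ be sufficiently large. There is a density on $\mathbb R^2$ such that, for $n$ independent data points and an independent query $q$, the following holds with probability at least $1/200$. Let $w$ and $v$ be the nearest and second nearest nodes to $q$, and let*
$$U=\{x\in S\setminus\{v\}:\delta(v,x)<\delta(v,w)\}.$$
*Then $|U|\ge n/4$, and every point of $U$ is within distance $\tau\,\delta(v,w)$ of $w$.*

On this event, a graph that is monotonic for $q$ must contain $\overrightarrow{vw}$. Joining $v$ to its $\lfloor n/4\rfloor$ nearest neighbors misses this edge. The nearest neighbor $u$ of $v$ lies in $U$, so it prunes $w$ in the MRNG. It also prunes $w$ under $\alpha$-pruning [13] with $\alpha<1/\tau$, and under angle pruning [11] with any threshold above $\arcsin\tau$. The probability $1/200$ does not depend on $\tau$, so no fixed setting of these parameters helps.

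Truncating the conflict lists by distance fails too. Almost surely there are no ties, and every $x\in U\setminus\{u\}$ satisfies
$$\delta(u,x)\le2\tau\,\delta(v,w)<(1-\tau)\,\delta(v,w)\le\delta(v,x).$$
Hence $U\setminus\{u\}\subseteq C(\overrightarrow{vu})$, and $u$ is the only MRNG neighbor of $v$ in $U$. So $w$ belongs to just one list at $v$, behind at least $n/4-1$ other nodes.

## 4 Selecting Conflicting Nodes

### 4.1 Sorting by the first query that could need a node

We index the lists at $v$ by the direction of the query. Within a list, we sort each node by how far from $v$ a query must be before that node could be an answer.

Fix $\gamma=1/34$. Take a maximal set of unit vectors with pairwise distances at least $\gamma/2$, and let $\mathcal K$ be the family of their closed Voronoi regions. These are at most $137^d$ polyhedral cones that cover $\mathbb R^d$, and
$$|\hat x-\hat y|\le\gamma\quad\text{for all nonzero }x,y\text{ in the same cone.}\tag{1}$$

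For each $v\in S$ and $K\in\mathcal K$, take the $k$ nodes of $S\setminus\{v\}$ in $v+K$ that are nearest to $v$, or all of them if there are fewer. Let $Y(v)$ be the union of these sets over $K$. Ties are broken arbitrarily throughout. We say that $v$ is *stuck at* a point $c\in\mathbb R^d$ if fewer than $k$ nodes of $Y(v)$ are closer to $c$ than $v$.

**Definition 4.** For $w\in S\setminus(Y(v)\cup\{v\})$, the *key* of $w$ is
$$\rho_K(v,w)=\min\{\delta(v,c):\ c\in v+K,\ \ \delta(w,c)\le\delta(v,c),\ \ w\text{ is stuck at }c\}.$$
The list $L(v,K)$ consists of the nodes $w$ for which such a point $c$ exists, in nondecreasing order of key. Its *$q$-prefix* consists of the entries with key at most $\delta(v,q)$.

The feasible points $c$ form a finite union of closed polyhedra, one for each choice of at most $k-1$ nodes of $Y(w)$ that may be closer to $c$ than $w$. So the minimum is attained. For fixed $d$ and $k$, each key takes $O(1)$ arithmetic operations to compute.

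> **Algorithm 1** build-lists$(S,k,m)$
>
> **Require:** dataset $S$, integers $k,m\ge1$
>
> **Ensure:** graph $G_{k,m}$ of maximum degree at most $137^d(k+m)$
>
> 1. Compute $Y(v)$ for every $v\in S$.
> 2. For every $v$ and $K$, store the first $m$ entries of $L(v,K)$ with their keys, or the whole list if it is shorter.
> 3. Join each $v$ to $Y(v)$ and to all entries stored at $v$.

For fixed $d$ and $k$ this takes $O(n^2\log n)$ operations, as does the MRNG construction in [24]. Every edge of $G_{k,m}$ either belongs to the MRNG or leads to a conflicting node. Its degree therefore bounds the number of conflicting nodes that must be added to the MRNG.

### 4.2 Only a short prefix is needed

To bound the prefixes, we use a relaxed notion of nearest neighbor that does not refer to any graph. It has the form of the inequality in Ekeland's variational principle [8].

**Definition 5.** A point $x$ *$\eta$-undercuts $w$ at $c$* if
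$$\delta(x,c)^2<\delta(w,c)^2-2\eta\,\delta(w,c)\,\delta(w,x).$$
Let $W(q)$ be the set of nodes of $S$ that are $\frac14$-undercut at $q$ by at most $2k-2$ nodes of $S$.

**Lemma 6.** *Let $q\notin S$, let $v$ be stuck at $q$, and let $q\in v+K$.*

1. *Every $w\in A(v)$ with $|A(w)|<k$ lies in $Y(v)$ or in the $q$-prefix of $L(v,K)$.*
2. *The $q$-prefix of $L(v,K)$ is contained in $W(q)$.*

Part 2 is the main geometric step. An entry $w$ is known to be stuck only at some point $c$, and $\delta(v,c)$ may be arbitrarily small compared with $\delta(v,q)$. We control the nodes near $w$ because $w$ is stuck at $c$, and the nodes far from $w$ because $v$ is stuck at $q$. This is why the spread does not enter the bound.

**Lemma 7.** *If $(S,q)$ is exchangeable, then $\mathbb E|W(q)|\le(2k-1)4^d$.*

Both lemmas are proved in the appendix. The single set $W(q)$ controls all stuck nodes at once, so we need no union bound over starting nodes.

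**Theorem 8.** *If $(S,q)$ is exchangeable, then*
$$\Pr[G_{k,m}\text{ is not }k\text{-monotonic for }q]\le\frac{(2k-1)4^d}{m+1}.$$
*In particular, for every $\varepsilon\in(0,1)$, maximum degree $3\cdot548^d\,k/\varepsilon$ suffices for failure probability at most $\varepsilon$.*

*Proof.* Suppose that $|W(q)|\le m$, and let $v\in S$. If $v$ is not stuck at $q$, then $Y(v)$ contains $k$ nodes of $A(v)$.

Otherwise, choose $K$ with $q\in v+K$. By Lemma 6(2), the whole $q$-prefix of $L(v,K)$ is stored. Each of the $\min\{k,|A(v)|\}$ nodes $w\in A(v)$ nearest to $q$ has $|A(w)|<k$. By Lemma 6(1), all of them are out-neighbors of $v$.

So failure implies $|W(q)|\ge m+1$, and the bound follows from Lemma 7 and Markov's inequality. For the last statement take $m=\lfloor(2k-1)4^d/\varepsilon\rfloor$. ∎

### 4.3 Certified search in logarithmic time

The stored keys also tell the search when its answer is exact. In this subsection $k=1$.

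> **Algorithm 2** certified-search$(p,q)$
>
> **Require:** output of build-lists$(S,1,m)$, starting node $p$, query $q\notin S$
>
> **Ensure:** a nearest neighbor of $q$, or an abort
>
> 1. Run closer-and-go from $p$, using only the sets $Y(\cdot)$. Let $v$ be the final node.
> 2. Choose $K$ with $q\in v+K$. Read the stored entries of $L(v,K)$ with key at most $\delta(v,q)$.
> 3. If there are $m$ such entries, abort.
> 4. Return the point nearest to $q$ among $v$ and these entries.

If the algorithm does not abort, it has read the whole $q$-prefix, so its answer is correct by Lemma 6(1). For exchangeable queries, Step 2 reads at most $4^d$ entries in expectation, however large $m$ is.

To shorten the walk in Step 1, let $S_0=S$ and form $S_{i+1}$ by keeping each point of $S_i$ independently with probability $1/2$. Run build-lists$(S_i,1,m_i)$ on every nonempty layer, with $m_i=\lceil2(i+1)^24^d/\varepsilon\rceil$. A query runs Algorithm 2 on each layer from the top down. It starts anywhere in the top layer, and in each later layer it starts from the previous answer.

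**Theorem 9.** *Let $(S,q)$ be exchangeable with $|S|=n\ge2$. The layered structure has expected size $2^{O(d)}n/\varepsilon$. The search takes expected time $2^{O(d)}\log n$ and aborts with probability at most $\varepsilon$. Otherwise it returns an exact nearest neighbor.*

## 5 Optimality of the Degree Bound

Theorem 8 ends with Markov's inequality, so one might expect a better construction to have a much smaller failure probability. This is not the case.

**Theorem 10.** *Let $d\ge3$, $k\ge1$ and $0<\varepsilon\le10^{-4}$. For every sufficiently large $n$, there is a distribution $\mu$ with a density on $\mathbb R^d$ that has the following property. Draw $n$ data points and a query $q$ independently from $\mu$. Let $G$ be any graph on $S$ built from $S$, $\mu$ and independent randomness. If $G$ is $k$-monotonic for $q$ with probability at least $1-\varepsilon$, then its expected average degree is at least*
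$$10^{-8}\cdot2^d\,k/\varepsilon .$$

The proof starts from a point set with about $2^d$ empty diametral balls per point, as in a random Gabriel graph [6]. It replaces each point by a short row of about $k/\varepsilon$ points. Two skew rows require all edges between them, as in the classical example of a quadratic Delaunay graph. We then place total mass $2\varepsilon$ at the locations that require these edges. This mass is spread so thinly that a query there rarely has $k$ data points nearby to rescue the search.

The condition $d\ge3$ is needed. In the plane, the Delaunay triangulation is monotonic for every query and has average degree below $6$.

## 6 Conclusion

For $d\ge3$ and small $\varepsilon$, extending monotonicity from the dataset to a $1-\varepsilon$ fraction of the underlying distribution costs degree $2^{\Theta(d)}/\varepsilon$ in the worst case. Conflicting nodes achieve this bound when they are sorted by the first query that could need them, while sorting them by distance does not.

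The base of the exponential lies between $2$ and $548$, and we have not determined it. With the present constants the construction is of theoretical interest only. Our hard distributions depend on $n$. The lower bound concerns $k$-monotonicity, so it does not restrict searches that use a larger pool or a specially chosen start.

## A Appendix

### A.1 Proof of Theorem 3

Let $o$ be the origin, and put
$$v_0=(-1,0),\qquad w_0=(\tau/2,\ \tau/2),\qquad q_0=(-1/2-\tau/8,\ 1).$$
Direct computation gives
$$|q_0|^2-|q_0-v_0|^2=\frac\tau4,\qquad |q_0|^2-|q_0-w_0|^2=\frac\tau2-\frac{5\tau^2}8>\frac\tau4 .$$
Also $|w_0|=\tau/\sqrt2$ and $\delta(v_0,w_0)>1$. Therefore
$$\delta(q_0,w_0)<\delta(q_0,v_0)<\delta(q_0,o),\qquad \delta(v_0,o)<\delta(v_0,w_0),\qquad \delta(o,w_0)<\tau\,\delta(v_0,w_0).$$

Choose disjoint closed discs $D_o,D_v,D_w,D_q$ centered at these four points, of radius at most $1/10$. Take them so small that the inequalities hold for any choice of one point from each disc. Let $D=D_v\cup D_w\cup D_q$. Choose $\Lambda$ so large that, for all $i\ge1$, the set $\Lambda^{-i}D$ lies in $D_o$ and every point of $\Lambda^iD$ has norm above $10$.

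The distribution gives mass $1/(3n)$, uniformly, to each of the discs $\Lambda^jD_v$, $\Lambda^jD_w$ and $\Lambda^jD_q$ for $1\le j\le n$. We call $j$ the *scale* of these discs.

With probability at least $1/6$, the query lies in $\Lambda^jD_q$ for some $j>n/2$. Given this, consider the event that $\Lambda^jD_v$ and $\Lambda^jD_w$ each contain exactly one data point and $\Lambda^jD_q$ contains none. It has probability
$$\frac{n(n-1)}{9n^2}\Big(1-\frac1n\Big)^{n-2}\longrightarrow\frac1{9e}.$$
With probability $1-o(1)$, at least $n/4$ data points have scale at most $n/2$. So all these events occur with probability at least $1/(54e)-o(1)>1/200$.

Suppose they occur, and rescale by $\Lambda^{-j}$. The nodes of lower scale lie in $D_o$, and those of higher scale have norm above $10$. Hence the node in $D_w$ is nearest to $q$, the node in $D_v$ is second nearest, and $U$ is exactly the set of nodes of lower scale. The inequalities above give the theorem. ∎

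### A.2 Proof of Lemma 6

No point undercuts itself. For $x\ne w$, write $x=w+t\xi$ with $t>0$ and $|\xi|=1$. Expanding $\delta(x,c)^2$ shows that
$$x\ \ \eta\text{-undercuts }w\text{ at }c\iff2\langle\xi,c-w\rangle>t+2\eta\,\delta(w,c).\tag{2}$$
We first prove two auxiliary lemmas.

**Lemma 11.** *If $w\in S$ is stuck at $c$, then at most $k-1$ nodes $\gamma$-undercut $w$ at $c$, and all of them lie in $Y(w)$.*

*Proof.* Translate so that $w=0$. Suppose that a node $x\notin Y(w)$ $\gamma$-undercuts $w$ at $c$. A cone that contains $x$ also contains $k$ nodes $y\in Y(w)$ with $|y|\le|x|$. By (1) and (2), each of them satisfies
$$2\langle\hat y,c\rangle\ge2\langle\hat x,c\rangle-2\gamma|c|>|x|\ge|y|.$$
So each is closer to $c$ than $w$, which contradicts that $w$ is stuck. Thus all undercutting nodes lie in $Y(w)$. They are closer to $c$ than $w$, so there are at most $k-1$ of them. ∎

**Lemma 12.** *Let $v\ne w$, and let $c,q\in v+K$ satisfy $\delta(w,c)\le\delta(v,c)\le\delta(v,q)$. Suppose that $w$ does not $\gamma$-undercut $v$ at $q$. If a point $x$ neither $\gamma$-undercuts $v$ at $q$ nor $\gamma$-undercuts $w$ at $c$, then $x$ does not $\frac14$-undercut $w$ at $q$.*

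*Proof.* The hypotheses force $c\neq v$. Translate and scale so that $v=0$ and $|q|=1$. Put
$$\rho=|c|\in(0,1],\qquad \ell=|w|,\qquad D=|w-q|.$$
By (1), $|\hat c-q|\le\gamma$. The inequality $|w-c|\le|c|$ gives $\ell\le2\rho\langle\hat w,\hat c\rangle$. The assumption on $w$ gives $2\langle\hat w,q\rangle\le\ell+2\gamma$, by (2). Together these yield
$$\ell\le\ell/\rho\le2\langle\hat w,q\rangle+2\gamma\le\ell+4\gamma .$$
Since $D^2-1=\ell\,(\ell-2\langle\hat w,q\rangle)$, we obtain
$$\ell\,(1/\rho-1)\le4\gamma,\qquad|D^2-1|\le2\gamma\ell.\tag{3}$$
As $\ell\le1+D$, the second inequality gives $D\ge1-2\gamma=32\gamma$.

We may assume $x\neq w$. Write $x=w+t\xi$ as in (2). Since $16\gamma\le D/2$, it suffices to prove
$$|x-q|^2\ge D^2-16\gamma t.\tag{4}$$

**Case 1: $t\ge\ell$.** Here $|x|\le2t$. Since $x$ does not $\gamma$-undercut $v$ at $q$, (3) gives
$$|x-q|^2\ge1-2\gamma|x|\ge D^2-2\gamma\ell-4\gamma t\ge D^2-6\gamma t .$$

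**Case 2: $t<\ell$.** Since $x$ does not $\gamma$-undercut $w$ at $c$, and $|c-w|\le\rho$, we have $2\langle\xi,c-w\rangle\le t+2\gamma\rho$. By (3), $t/\rho\le t+4\gamma$. Dividing by $\rho$ therefore gives
$$2\langle\xi,\ \hat c-w/\rho\rangle\le t+6\gamma .$$
Again by (3),
$$|(q-w)-(\hat c-w/\rho)|\le|q-\hat c|+\ell\,(1/\rho-1)\le5\gamma .$$
Hence $2\langle\xi,q-w\rangle\le t+16\gamma$, and
$$|x-q|^2=D^2+t^2-2t\langle\xi,q-w\rangle\ge D^2-16\gamma t .$$
So (4) holds in both cases. ∎

*Proof of Lemma 6.* For part 1, let $w\in A(v)\setminus Y(v)$ have $|A(w)|<k$. Then $w$ is stuck at $q$. So $c=q$ is feasible in Definition 4, and $\rho_K(v,w)\le\delta(v,q)$.

For part 2, let $w$ lie in the $q$-prefix, and let $c$ attain its key. Since $w\notin Y(v)$, Lemma 11 shows that $w$ does not $\gamma$-undercut $v$ at $q$. So Lemma 12 applies. Every node that $\frac14$-undercuts $w$ at $q$ must therefore $\gamma$-undercut either $v$ at $q$ or $w$ at $c$. By Lemma 11, there are at most $2k-2$ such nodes. ∎

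### A.3 Proof of Lemma 7

Condition on $X$. For each $q\in X$, let $W(q)$ be defined with respect to the dataset $X\setminus\{q\}$. Fix $w\in X$, and order the set $Q_w=\{q\in X:w\in W(q)\}$ by nondecreasing distance from $w$.

Call two points $q,q'\in Q_w$ *adjacent* if $\cos\angle qwq'>3/4$. Suppose that $q'=w+t\xi$ precedes $q$ and is adjacent to it. Then
$$2\langle\xi,q-w\rangle>\tfrac32\,\delta(w,q)\ge t+\tfrac12\,\delta(w,q).$$
By (2), the node $q'\in X\setminus\{q\}$ $\frac14$-undercuts $w$ at $q$. So each point of $Q_w$ has at most $2k-2$ adjacent predecessors.

Greedy coloring now splits $Q_w$ into at most $2k-1$ classes without adjacent pairs. Within a class, the unit directions from $w$ have pairwise distances at least $1/\sqrt2$. By the volume bound, a class has at most $(1+2\sqrt2)^d\le4^d$ points. Therefore
$$\mathbb E\big[\,|W(q)|\ \big|\ X\big]=\frac1{|X|}\sum_{q\in X}|W(q)|=\frac1{|X|}\sum_{w\in X}|Q_w|\le(2k-1)4^d.\qquad∎$$

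### A.4 Proof of Theorem 9

Correctness was shown after Algorithm 2. The expected number of stored entries is at most
$$\sum_{i\ge0}n2^{-i}\,137^d(1+m_i)=2^{O(d)}n/\varepsilon .$$

The sampling treats all points alike, so $(S_i,q)$ is exchangeable, even conditionally on $|S_i|$. Let $W_i(q)$ be the set of Definition 5 for the dataset $S_i$. By Lemma 6(2), an abort in layer $i$ implies $|W_i(q)|\ge m_i$. By Lemma 7 and Markov's inequality, the probability of any abort is at most
$$\sum_{i\ge0}\frac{4^d}{m_i}\le\frac{\pi^2}{12}\,\varepsilon<\varepsilon .$$

In layer $i$, each move of Step 1 reaches a new node that is closer to $q$ than every point of $S_{i+1}$. Condition on $q$ and $S_i$, and order $S_i$ by distance from $q$. The $j$-th node has this property only if none of the first $j$ nodes is kept in $S_{i+1}$, which has probability $2^{-j}$. So the expected number of moves is at most $1$.

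Scanning a set $Y(v)$ and finding the cone both take time $2^{O(d)}$. Given that the layer is nonempty, Step 2 reads at most $4^d$ entries in expectation. Finally, the expected number of nonempty layers is at most $\sum_{i\ge0}\min\{1,n2^{-i}\}\le\log_2n+3$. ∎

### A.5 Proof of Theorem 10

Put $p=d-2\ge1$. We begin with a configuration in $\mathbb R^p$.

**Lemma 13.** *For all sufficiently large $N$, there are $2N$ distinct points in $\mathbb R^p$, half red and half blue, and a set $\Pi$ of at least $2^pN/20$ red–blue pairs, such that every pair $(a,b)\in\Pi$ with midpoint $z$ satisfies the following.*

1. *The points $a$ and $b$ are at distance less than $1$ from $z$. All other colored points are at distance more than $1$ from $z$.*
2. *At most $2^p$ pairs of $\Pi$, including $(a,b)$, have their midpoints within distance $1$ of $z$.*

*Proof.* Let $\omega$ be the volume of the unit ball. Place the points independently and uniformly in a cube of volume $10N\omega$. Call a red–blue pair *short* if its distance is less than $2$. As $N\to\infty$, the expected number of short pairs is $(1-o(1))\,2^pN/10$.

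Condition on the positions of a short pair $(a,b)$, and let $B$ be the closed unit ball around its midpoint.

- The expected number of other points in $B$ is at most $0.2$.
- The expected number of other short pairs that contain $a$ or $b$ is at most $0.2\cdot2^p$.
- The map $(a',b')\mapsto((a'+b')/2,\ a'-b')$ preserves volume. So the expected number of short pairs that avoid $a$ and $b$ and have their midpoint in $B$ is at most $N^2\cdot\omega\cdot2^p\omega/(10N\omega)^2=0.01\cdot2^p$.

By Markov's inequality, with probability at least $1-0.2-0.21=0.59$, the ball $B$ contains no other colored point and fewer than $2^p$ midpoints of other short pairs. Let $\Pi$ be the set of short pairs for which this holds. Then $\mathbb E|\Pi|\ge2^pN/20$ for large $N$, so a suitable configuration exists. ∎

*Proof of Theorem 10.* Set
$$N=\lceil400\varepsilon n/k\rceil,\qquad y=\frac n{7N},\qquad M=\lfloor y\rfloor .$$
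For large $n$, Lemma 13 applies and $N\le500\varepsilon n/k$. Then $y\ge k/(3500\varepsilon)\ge1$, and so $M\ge y/2$.

**Sites and probes.** We work in $\mathbb R^d=\mathbb R^p\times\mathbb R^2$, with a small parameter $\sigma>0$. Replace each red point $a$ and each blue point $b$ by the *sites*
$$a_i=(a,\sigma i,0),\qquad b_j=(b,0,\sigma j),\qquad1\le i,j\le M .$$
For each $(a,b)\in\Pi$ with midpoint $z$, and for all $1\le i,j\le M$, define the *probe*
$$c=\big(z+h(b-a),\ \sigma i,\ \sigma j\big),\qquad h=\frac{\sigma^2(i^2-j^2+1/2)}{2|b-a|^2}.$$
Expanding the squared distances gives, for all $i'$ and $j'$,
$$\delta(c,b_{j'})^2=\delta(c,b_j)^2+\sigma^2(j-j')^2,$$
$$\delta(c,a_{i'})^2=\delta(c,b_j)^2+\sigma^2\big(\tfrac12+(i-i')^2\big).$$

Call a probe *near* $c$ if the midpoint of its pair is within distance $1$ of $z$. As $\sigma\to0$, the sites converge to their colored points and the probes converge to their midpoints. By Lemma 13(1), we can therefore fix $\sigma$ so that every probe $c$ has three properties:

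- $b_j$ is closer to $c$ than $a_i$;
- $a_i$ is closer to $c$ than every site other than $a_i$ and $b_j$;
- $a_i$ is closer to $c$ than every probe that is not near $c$.

These are finitely many strict inequalities. Surround each site and each probe by a ball so small that they remain true for arbitrary points of the balls.

**The distribution.** Let $\mu$ be a mixture of the uniform distributions on these balls. The $|\Pi|M^2$ probes share weight $2\varepsilon$ equally, and the $2NM$ sites share the rest equally. Label each sample by the component that produced it.

Each site has weight at least $7(1-2\varepsilon)/(2n)\ge3/n$. By Lemma 13(2), the probes near any given probe have total weight at most
$$2^p\cdot\frac{2\varepsilon}{|\Pi|}\le\frac{40\varepsilon}N\le\frac k{10n}.$$

**Forced edges.** Condition on the event that the label of $q$ is a probe. This probe $c$, with indices $(a,b,i,j)$, is uniform among all probes. It is independent of the labeled data and of $G$. Consider three bad events.

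- The graph $G$ is not $k$-monotonic for $q$. This has conditional probability at most $\varepsilon/(2\varepsilon)=0.5$.
- No node has label $a_i$, or no node has label $b_j$. This has probability at most $2e^{-3}<0.1$.
- At least $k$ nodes are labeled by probes near $c$. By Markov's inequality, this has probability at most $0.1$.

With probability at least $0.3$, none of them occurs. In that case let $v$ be the node with label $a_i$ that is nearest to $q$. The set $A(v)$ consists of all nodes labeled $b_j$, together with some number $s\le k-1$ of nodes labeled by probes. Since $\min\{k,|A(v)|\}\ge s+1$, the node $v$ has an out-neighbor labeled $b_j$.

So, with probability at least $0.3$, the graph has an edge from a node labeled $a_i$ to a node labeled $b_j$. The labels of an edge determine at most one probe. Hence
$$\mathbb E|E(G)|\ge0.3\,|\Pi|M^2\ge0.3\cdot\frac{2^pN}{20}\cdot\frac{y^2}4=\frac{0.3}{560}\,2^p\,ny\ge10^{-8}\cdot\frac{2^d\,k\,n}{\varepsilon}.$$
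Dividing by $n$ completes the proof. ∎
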